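# The Price of Variable Screening for Importance Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable importance is often computed after screening out weak inputs. Cho and Joseph recently showed that screening leaves the proportional marginal effects (PME) unchanged if no explained variance is lost. However, a practical screen loses some fraction $\delta$ of that variance. In this article, we ask how little an importance measure can change under such a loss, uniformly in the number of inputs. For independent inputs the answer is exactly $\delta$, and PME attains it. For Gaussian-copula inputs with condition number at most $\kappa>1$, the answer is of order $\min\{1,\sqrt{\kappa\delta}\}$. The lower bound holds for every rule that returns nonnegative shares summing to one. A derivative-based rule attains it without enumerating subsets, whereas the worst-case error of PME does not tend to zero. We also show that an error bound linear in $\delta$ requires a constant exponential in the number of inputs, for every rule and every $\kappa>1$.

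## 1 Introduction

Shapley effects (Owen, 2014; Song et al., 2016) and proportional marginal effects (Herin et al., 2024) divide the explained variance of an output among its $p$ inputs. Both involve $2^p$ submodels, so it is attractive to select a few inputs first and allocate only among them. FIRST-SHAP (Huang and Joseph, 2025) does this with Shapley effects, and PRIME (Cho and Joseph, 2026) does it with PME.

PRIME rests on a *selected-set equivalence*: if the retained inputs determine the regression function, then their PME, padded with zeros, is the full PME. The consistency theory for PRIME therefore requires the screen to retain every active input. This is a demanding requirement. In the scalability study of Cho and Joseph (2026), no run on the OTL, piston, or borehole functions meets it, and yet the errors of PRIME are small. This suggests a quantitative question. If the discarded inputs carry a fraction $\delta$ of the explained variance, how much importance must be reassigned, and which measure reassigns the least?

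A small example is encouraging. Let $y=x_1+x_2+\beta x_3$ with standard Gaussian inputs, where only $x_1$ and $x_3$ are correlated. Discarding $x_3$ loses a fraction $\delta$ of order $\beta^2$, and the formulas of Cho and Joseph (2026, Section 2.3) show that PME moves by $O(\delta)$. The normalized squared regression coefficients move by order $\sqrt\delta$, because the coefficient of $x_1$ absorbs part of $\beta$. We will see that this comparison reverses in high dimensions.

Our first contribution is to prove that, for independent inputs, screening moves PME by at most $\delta$. This covers the three experiments just mentioned.

The second and main contribution is a pair of lower bounds that apply to all importance measures. Once any dependence is allowed, no measure has a dimension-free error of smaller order than $\sqrt{\kappa\delta}$. Moreover, no measure satisfies a bound $L_p\delta$ unless $L_p$ grows exponentially in $p$.

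The third contribution is a measure that attains the rate $\sqrt{\kappa\delta}$ for arbitrary regression functions of Gaussian-copula inputs. Table 1 summarizes the results.

**Table 1.** Worst-case screening error over all dimensions, for Gaussian-copula inputs. Here $\rho=(\kappa-1)/(\kappa+1)$.

| Measure | $\kappa=1$ | $\kappa>1$ |
|---|---|---|
| Shapley effects | $\delta$ | at least $\rho^2/2$, even at $\delta=0$ |
| PME | $\delta$ | at least $\rho^2$, for every $\delta>0$ |
| Smoothed derivative shares (Section 5) | $\delta$ | at most $\sqrt{\kappa\delta}$ |
| Best possible | $\delta$ | of order $\min\{1,\sqrt{\kappa\delta}\}$ |

The first row follows from known formulas (Owen, 2014; Herin et al., 2024). The closest earlier stability result for PME is Lemma 1 in the supplement of Cho and Joseph (2026). It gives an unspecified modulus of continuity that depends on the dimension and on the smallest nonzero total effect.

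Karakulev and Singh (2026) obtain sharp dimension-free bounds for Shapley effects when a binary response is replaced by a prediction. They also describe an $L^2$ bound of Hutchcroft et al. for independent inputs, of which our Theorem 4 is a counterpart for a different measure and dependent inputs. Those results keep the set of inputs fixed. Bhattacharjee et al. (2025) study the converse of our question, namely whether a small importance justifies discarding an input. The impossibility theorems of Harel et al. (2022) and Caraker et al. (2026) concern incompatible axioms and rankings under retraining. We know of no earlier result on the optimal screening error over all measures.

Section 2 reviews PME and defines the screening error. Section 3 evaluates it for PME, Section 4 gives the lower bounds, and Section 5 constructs an optimal measure. Section 6 contains closing remarks. All proofs are in the Supplementary Material.

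## 2 From Selected-Set Equivalence to Screening Error

### 2.1 Proportional Marginal Effects

A *model* is a joint law of inputs $X_P$, indexed by a finite set of labels $P$, and a square-integrable output $Y$. For $S\subseteq P$, let
$$m_S=E(Y\mid X_S),\qquad V(S)=\operatorname{Var}(m_S).$$
We assume $V(P)>0$. If $V(C)>0$, then *screening to $C$* produces the marginal model $(X_C,Y)$. We call $V(P)-V(C)$ the *loss*.

Let $t$ be a set function on $A$ that vanishes at $\varnothing$ and is positive elsewhere. Its ratio potential and proportional value (Feldman, 1999; Ortmann, 2000) are defined by $R(\varnothing)=1$ and
$$R(S)=t(S)\Big\{\sum_{i\in S}R(S\setminus\{i\})^{-1}\Big\}^{-1},\qquad \operatorname{PV}_i(S,t)=\frac{R(S)}{R(S\setminus\{i\})}.\tag{1}$$
Equivalently, $\operatorname{PV}_i(A,t)$ is the expected marginal contribution of $i$ in a random ordering $\pi$ of $A$, drawn with probability proportional to $\prod_k t(\{\pi_1,\dots,\pi_k\})^{-1}$.

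Herin et al. (2024, Theorem 1) extend PV to nonnegative monotone $t$. We need only the case in which the sets with $t(B)=0$ are exactly the subsets of one set $E$. The extension $\operatorname{PV}^0$ is then zero on $E$. On the other inputs it is the proportional value of $B\mapsto t(E\cup B)$. The PME of $C$ is
$$\operatorname{PME}(C)=\frac{\operatorname{PV}^0(C,t_C)}{V(C)},\qquad t_C(B)=V(C)-V(C\setminus B).$$

### 2.2 The Screening Error

A *rule* $\psi$ assigns to each model a nonnegative vector on its inputs that sums to one. We assume nothing else: a rule need not be symmetric, continuous, or a function of $V$. Write $\psi(C)$ for its value on the screened model, padded with zeros. We compare allocations by the half-$L_1$ distance
$$d(x,y)=\tfrac12\sum_j|x_j-y_j|=\sum_j(x_j-y_j)_+ .$$
For a class $\mathcal K$ of models and $0\le\delta<1$, the *screening error* is
$$\omega(\psi,\mathcal K,\delta)=\sup\big\{d(\psi(P),\psi(C)):\ V(C)\ge(1-\delta)V(P)\big\},$$
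where the supremum is over all models in $\mathcal K$ and all $C\subseteq P$. We write $\omega_p$ when the models have at most $p$ inputs. Selected-set equivalence says that $\omega=0$ at $\delta=0$.

We use three classes.

- $\mathcal I$ consists of the models with independent inputs.
- $\mathcal G_\kappa$ consists of the models in which each $X_j$ is a strictly increasing function of $Z_j$, where $Z\sim N(0,\Gamma)$ and $\Gamma$ is a correlation matrix with $\lambda_{\max}(\Gamma)/\lambda_{\min}(\Gamma)\le\kappa$. The regression function is arbitrary.
- $\mathcal L_\kappa$ consists of the models in $\mathcal G_\kappa$ for which $(X,Y)$ is centered and jointly Gaussian.

All three are closed under screening, the last two by eigenvalue interlacing. The simulation designs of Cho and Joseph (2026) are Gaussian copulas. Their paired-proxy design, for example, has $\kappa=(1+\rho)/(1-\rho)$.

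## 3 The Screening Error of PME

### 3.1 Independent Inputs

For independent inputs, $V(S)=\sum_{\varnothing\ne A\subseteq S}\nu_A$, where $\nu_A\ge0$ are the ANOVA variance components. Screening sets some of them to zero. Although PME is a nonlinear function of these components, its unnormalized shares can only decrease.

**Theorem 1.** *For every model in $\mathcal I$ and every $C\subseteq P$ with $V(C)>0$,*
$$V(C)\operatorname{PME}_j(C)\le V(P)\operatorname{PME}_j(P),\qquad j\in P.\tag{2}$$
*Consequently $\omega(\operatorname{PME},\mathcal I,\delta)\le\delta$. Conversely, every rule satisfies $\omega(\psi,\mathcal L_1,\delta)\ge\delta$.*

Thus, for independent inputs, the population error that PRIME incurs by missing active inputs is at most the fraction of explained variance that it misses. No margin condition or bound on the dimension is needed.

### 3.2 Dependent Inputs

One correlated input is enough to destroy this property. Let $X_1,\dots,X_q,\xi$ be independent standard normal variables. For $0<\rho<1$, put
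$$M=q^{-1/2}\sum_{j=1}^qX_j,\qquad X_0=\rho M+\sqrt{1-\rho^2}\,\xi,\qquad Y=M+\beta\xi .\tag{3}$$
This model lies in $\mathcal L_\kappa$ with $\kappa=(1+\rho)/(1-\rho)$. Discarding $X_0$ loses the fraction $\beta^2/(1+\beta^2)$.

**Proposition 1.** *In (3), let $\beta=(1-\rho^2)^{q/8}$. Then $\operatorname{PME}_0\to\rho^2$ as $q\to\infty$. Hence $\omega(\operatorname{PME},\mathcal L_\kappa,\delta)\ge\rho^2$ for every $\delta>0$.*

PME gives this proxy nothing when $\beta=0$, but an exponentially small $\beta$ gives it almost its entire first-order Sobol' index. It is natural to hope that some other rule retains the linear bound of Theorem 1. The next section shows that none does.

## 4 Lower Bounds for All Importance Measures

Our first lower bound determines the best dimension-free rate, in both $\delta$ and $\kappa$.

**Theorem 2.** *For every $\kappa_0>1$ there is a constant $c>0$ such that, for every rule $\psi$, every $\kappa\ge\kappa_0$, and every $0<\delta<1$,*
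$$\omega(\psi,\mathcal L_\kappa,\delta)\ge c\min\{1,\sqrt{\kappa\delta}\}.$$

The proof uses linear models indexed by the vertices of a $p$-dimensional cube. Neighboring models agree once one input is discarded, so a stable rule varies slowly over the cube. On the other hand, each regression coefficient is an affine function of all $p$ signs, and an input can receive little importance where its coefficient crosses zero. This forces changes of order $p^{-1/2}$ along the edges. The argument is in the spirit of the cube inequalities of Enflo (1969) and of the fact that the majority function has total influence of order $\sqrt p$.

For fixed $\kappa$, these models have at least of order $1/\delta$ inputs. The next result shows that the linear rate already fails with of order $\log(1/\delta)$ inputs.

**Theorem 3.** *For every $\kappa>1$ there is an integer $N\ge2$ such that, for every rule $\psi$ and every integer $K\ge1$,*
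$$\omega_{2+(N+1)K}\big(\psi,\mathcal L_\kappa,(2N)^{-K}\big)\ge\tfrac14N^{-K}.$$
*In particular, if $p\ge N+3$ and $\omega_p(\psi,\mathcal L_\kappa,\delta)\le L_p\delta$ for all $\delta$, then*
$$L_p\ge\tfrac14\,2^{\lfloor(p-2)/(N+1)\rfloor}.$$

Here we construct a sequence of models by inserting and discarding inputs. Every input is absent at some point, so any rule must reassign all of the importance along the way. Nevertheless, the sum of all the gains and losses in explained variance is exponentially small.

## 5 An Optimal Measure

Consider a model in $\mathcal G_\kappa$, and regard functions of $X$ as functions of the normal scores $Z$. Let $f=\sum_{k\ge0}f_k$ be the Wiener chaos expansion of $f\in L^2$. Thus $f_k$ is a polynomial of degree at most $k$ that is orthogonal to all polynomials of degree less than $k$. For nonconstant $f$, define
$$Q_j(f)=\sum_{k\ge1}\frac1k\,E\{(\partial_jf_k(Z))^2\},\qquad \varphi_j(f)=\frac{Q_j(f)}{\sum_iQ_i(f)}.\tag{4}$$
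We call $\psi^{\mathrm D}(C)=\varphi(m_C)$ the *smoothed derivative shares*. For a linear Gaussian model they are the normalized squared standardized coefficients.

If $f$ has a square-integrable gradient and $Z'$ is an independent copy of $Z$, then
$$Q_j(f)=\int_0^1E\big\{\partial_jf(Z)\,\partial_jf\big(tZ+\sqrt{1-t^2}\,Z'\big)\big\}\,dt.\tag{5}$$
Two gradient evaluations therefore give an unbiased estimate of all the $Q_j$ at once. The integral in (5) comes from the classical Gaussian covariance representation (Houdré et al., 1998), and $Q_j$ is a smoothed form of the derivative-based measure of Sobol' and Kucherenko (2009).

**Theorem 4.** *For inputs as in $\mathcal G_\kappa$ and nonconstant $f,g\in L^2$,*
$$d(\varphi(f),\varphi(g))\le\sqrt{\kappa\operatorname{Var}(f-g)/\operatorname{Var}(f)}.\tag{6}$$
*Moreover, $\omega(\psi^{\mathrm D},\mathcal G_\kappa,\delta)\le\min\{1,\sqrt{\kappa\delta}\}$ and $\omega(\psi^{\mathrm D},\mathcal G_1,\delta)=\delta$.*

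Theorems 2 and 4 together answer our question. For all $\kappa\ge\kappa_0>1$ and $0<\delta<1$,
$$c(\kappa_0)\min\{1,\sqrt{\kappa\delta}\}\;\le\;\inf_\psi\omega(\psi,\mathcal G_\kappa,\delta)\;\le\;\min\{1,\sqrt{\kappa\delta}\}.$$

Inequality (6) also applies with $f=m_P$ and any nonconstant fitted function $g$. When the input law is known and $\kappa$ is bounded, any screening and regression procedure with vanishing relative $L^2$ error thus estimates $\psi^{\mathrm D}(P)$ consistently. It need not retain the active set, and the number of active inputs may grow.

## 6 Conclusion

Selected-set equivalence has a sharp quantitative form. Under independence the price of screening is the lost fraction of variance, and PME is optimal. Under Gaussian-copula dependence the optimal price is of the order of the square root of that fraction. Smoothed derivative shares attain it, and PME does not. The linear behavior of PME in small examples cannot be extended to many inputs, by any rule, without an exponential constant.

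These are worst-case population results, and they do not contradict the good performance of PRIME with a few active inputs. Our constant $c(\kappa_0)$ tends to zero rapidly as $\kappa_0\downarrow1$, so the transition near independence is not determined here. Extending the upper bound beyond Gaussian copulas is another direction for future work.

# Supplementary Material

## S1 Proofs

Notation introduced in a subsection is local to it. We write $S-i$ for $S\setminus\{i\}$.

A centered Gaussian model is determined by its input covariance, its regression function, and $\operatorname{Var}(Y)$. The constructions for Theorems 2 and 3 each involve finitely many models. We give them one common, sufficiently large $\operatorname{Var}(Y)$ by adding independent Gaussian noise. To check that one such model is a marginal of another, it then suffices to compare input laws and conditional means.

### S1.1 Proof of Theorem 1

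**Lemma 1.** *Let $t$ be submodular, zero at $\varnothing$, and positive on nonempty sets.*

*(i) For distinct $i,j\in S$, we have $\operatorname{PV}_i(S,t)\le\operatorname{PV}_i(S-j,t)$.*

*(ii) If $s$ is monotone, $s(\varnothing)=0$, and $t+s$ is submodular, then $\operatorname{PV}_i(S,t)\le\operatorname{PV}_i(S,t+s)$.*

*Proof.* Write $x_i(S)=\operatorname{PV}_i(S,t)>0$. By (1), $\sum_{i\in S}x_i(S)=t(S)$ and
$$\frac{x_i(S)}{x_i(S-j)}=\frac{x_j(S)}{x_j(S-i)}=\frac{R(S)R(S-i-j)}{R(S-i)R(S-j)}=:\gamma_{ij}(S).\tag{7}$$

(i) We use induction on $|S|$. Suppose that $\gamma_{ij}(S)>1$, so that $x_i(S)>x_i(S-j)$ and $x_j(S)>x_j(S-i)$. For any other $k\in S$, put
$$a=x_k(S-i),\qquad b=x_k(S-j),\qquad z=x_k(S-i-j).$$
By induction, $a,b\le z$ and
$$\frac{x_k(S)\,z}{ab}=\frac{\gamma_{ij}(S)}{\gamma_{ij}(S-k)}>1.$$
Hence $x_k(S)>ab/z\ge a+b-z$, because $(z-a)(z-b)\ge0$. Summing the inequalities for all members of $S$ gives
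$$t(S)>t(S-i)+t(S-j)-t(S-i-j),$$
which contradicts submodularity. When $|S|=2$ there is no $k$, so the argument also covers the base case.

(ii) For $0\le\epsilon\le1$, the function $t_\epsilon=t+\epsilon s$ is positive and submodular. Now let $x_i(S)=\operatorname{PV}_i(S,t_\epsilon)$ and $\Delta_i(S)=\frac{d}{d\epsilon}\log x_i(S)$. Differentiating the sum identity and (7) gives
$$\sum_{j\in S}x_j(S)\Delta_j(S)=s(S),\qquad \Delta_j(S)=\Delta_i(S)+\Delta_j(S-i)-\Delta_i(S-j).$$
Suppose inductively that all these derivatives are nonnegative on sets smaller than $S$. By (i),
$$\begin{aligned}
s(S)&=t_\epsilon(S)\Delta_i(S)+\sum_{j\in S-i}x_j(S)\{\Delta_j(S-i)-\Delta_i(S-j)\}\\
&\le t_\epsilon(S)\Delta_i(S)+\sum_{j\in S-i}x_j(S-i)\Delta_j(S-i)\\
&=t_\epsilon(S)\Delta_i(S)+s(S-i).
\end{aligned}$$
Since $s$ is monotone, $\Delta_i(S)\ge0$. Integrating over $\epsilon$ proves (ii). ∎

*Proof of Theorem 1.* For $B\subseteq P$, let
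$$t_1(B)=\sum_{A\cap B\ne\varnothing}\nu_A,\qquad t_0(B)=\sum_{A\subseteq C,\ A\cap B\ne\varnothing}\nu_A .$$
Then $t_1=t_P$, and $t_0=t_C$ on subsets of $C$. Each of $t_0$, $t_1$, and $t_1-t_0$ is monotone and submodular, being a nonnegative combination of the functions $\mathbf 1\{A\cap B\neq\varnothing\}$.

An input with $t_1(\{j\})=0$ occurs in no nonzero component. It receives zero in both allocations and affects no other share, so we may assume that there is none. In the same way, with $A_0=\{j:t_0(\{j\})>0\}$, the vector $V(C)\operatorname{PME}(C)$ is $\operatorname{PV}(A_0,t_0)$ padded with zeros.

For $0<\epsilon\le1$, put $t_\epsilon=t_0+\epsilon(t_1-t_0)$. Lemma 1(i) gives, as $\epsilon\downarrow0$,
$$\operatorname{PV}_j(P,t_\epsilon)\le
\begin{cases}\operatorname{PV}_j(A_0,t_\epsilon)\to\operatorname{PV}_j(A_0,t_0),&j\in A_0,\\ t_\epsilon(\{j\})\to0,&j\notin A_0.\end{cases}$$
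The sum of the left sides tends to $V(C)$, which is also the sum of the limits on the right. Hence $\operatorname{PV}(P,t_\epsilon)\to V(C)\operatorname{PME}(C)$. Lemma 1(ii) gives $\operatorname{PV}_j(P,t_\epsilon)\le\operatorname{PV}_j(P,t_1)$, and (2) follows.

If $V(C)\ge(1-\delta)V(P)$, then (2) gives $\operatorname{PME}_j(C)-\operatorname{PME}_j(P)\le\delta\operatorname{PME}_j(C)$. Summing the positive parts bounds the error by $\delta$.

For the converse, let $Y$ be the sum of $p$ independent standard normal inputs. Discard the $\lfloor\delta p\rfloor$ inputs with the largest shares under $\psi$. The error is at least $\lfloor\delta p\rfloor/p$, which tends to $\delta$. ∎

### S1.2 Proof of Proposition 1

Put $\lambda=\rho^2/(1-\rho^2)$ and $c=1-\beta\sqrt\lambda$. Then $\beta^2=(1+\lambda)^{-q/4}$, and $0<c\le1$ for large $q$. For $B\subseteq\{1,\dots,q\}$ of size $k$, Gaussian conditioning gives
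$$t_P(B)=t_k:=\frac{c^2k/q}{1+\lambda k/q},\qquad t_P(B\cup\{0\})=t_k^+:=\beta^2+k/q .$$
In the random ordering, the probability that input $0$ has $k$ predecessors is proportional to
$$w_k=\prod_{i=1}^kt_i^{-1}\prod_{i=k}^q(t_i^+)^{-1}.$$
Since $w_k/w_{k-1}=t_{k-1}^+/t_k$, we have
$$w_1\ge q\beta^2(1+\lambda/q)w_0,\qquad kw_k\ge(1+\lambda k/q)(k-1)w_{k-1}\quad(k\ge2).$$
The inequality $1+\lambda x\ge(1+\lambda)^x$ on $[0,1]$ now gives $w_q\ge(1+\lambda)^{q/4}w_0$. For $1\le k\le q-\sqrt q$, the last $\lfloor\sqrt q\rfloor$ factors give
$$w_k\le q(1+\lambda/2)^{-\lfloor\sqrt q\rfloor}w_q .$$
Hence $k/q\to1$ in probability. The marginal contribution $t_k^+-t_k$ is bounded and converges in probability to $1-(1+\lambda)^{-1}=\rho^2$. Finally, $V(P)=1+\beta^2\to1$. ∎

### S1.3 Proof of Theorem 2

Fix $r\in(0,1/4]$ with $\{(1+r)/(1-r)\}^2\le\kappa_0$, and put
$$\kappa'=\kappa\,\frac{1-r}{1+r},\qquad \tau=\frac{1+r}{\kappa'},\qquad \theta=1+r-\tau .$$
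Then $\tau\le1-r$, $\tau\le3/\kappa$, and $0<\theta\le5/4$. Let $p$ be the smallest power of $4$ with $p\ge\max\{p_0,2\tau/\delta\}$, where $p_0$ is a large constant depending only on $r$. Write $\omega=\omega(\psi,\mathcal L_\kappa,\delta)$.

**The models.** Let $J_p$ be the $p\times p$ matrix of ones, and let $H$ be the $p\times p$ Kronecker power of $\frac12J_4-I_4$. This matrix is symmetric and orthogonal. It has constant diagonal and entries $\pm p^{-1/2}$, and $H\mathbf 1=\mathbf 1$. Define
$$\Omega=I+rH-\theta J_p/p,\qquad\Sigma=\Omega^{-1}.$$
The eigenvalues of $\Omega$ are $\tau$ on $\mathbf 1$ and $1\pm r$ on $\mathbf 1^\perp$. The span of $I,H,J_p$ is an algebra, so it contains $\Sigma$, and $\Sigma$ has constant diagonal. The corresponding correlation matrix $\Gamma$ therefore has condition number at most $\kappa'$. For $p_0$ large enough,
$$\tfrac12\le\Omega_{jj}\le2,\qquad \frac r{\sqrt p}\le2|\Omega_{ju}|\le\frac1{\sqrt p}\quad(u\ne j).\tag{8}$$

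For $s\in\{-1,1\}^p$, let $\mathcal M_s$ be the centered Gaussian model with
$$\operatorname{Cov}(X)=\Sigma,\qquad\operatorname{Cov}(X,Y)=(2/\tau)\mathbf 1+s .$$
Its coefficient vector is $\beta(s)=2\cdot\mathbf 1+\Omega s$. Write $\psi(s)$ for its allocation. The loss from discarding a set $B$ is
$$\beta_B^\top(\Omega_{BB})^{-1}\beta_B.\tag{9}$$
Regressing $Y$ on $\sum_{j\in S}X_j$ and using $\|\Sigma\|=1/\tau$ gives
$$V(S)\ge|S|\,\tau(2/\tau-1)^2\ge|S|/\tau .$$
Any model that includes $p-1$ of these inputs thus explains a variance of at least $p/(2\tau)\ge1/\delta$. If such a model lies in $\mathcal L_\kappa$, then a screening step from it with loss at most $1$ moves $\psi$ by at most $\omega$.

Below, $s$ is uniform on the cube, $E_s$ denotes expectation over $s$, and $s^u$ is $s$ with coordinate $u$ reversed.

**Step 1: neighboring models have close allocations.** We claim that
$$E_s\,d(\psi(s),\psi(s^u))\le50\,\omega/r^2 .\tag{10}$$
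Fix $s$ and $u$. Let $e$ be the standardized residual of $X_u$ on $X_{P-u}$. Then $m_P=m_{P-u}+\gamma e$, where $\gamma^2\le2\beta_u^2$ by (8) and (9). Since $\gamma^2$ may exceed $1$, we divide the removal of $X_u$ into smaller steps.

Let $n=\max\{1,\lceil\gamma^2/r^2\rceil\}$. Take independent standard normal variables $W_1,\dots,W_n,\xi$, independent of $X_{P-u}$, and put $\bar W=n^{-1/2}\sum_iW_i$. Realize $\mathcal M_s$ by setting
$$e=r\bar W+\sqrt{1-r^2}\,\xi,\qquad Y=m_{P-u}+(\gamma/r)\bar W+\text{noise}.$$
This gives the correct law because $E(\bar W\mid X)=re$.

A linear form in $X$ and a linear form in $W$ have absolute correlation at most $r$. The correlation matrix of $(X,W)$ therefore lies between $1-r$ and $1+r$ times $\operatorname{diag}(\Gamma,I)$. Since $\lambda_{\min}(\Gamma)\le1\le\lambda_{\max}(\Gamma)$, its condition number is at most $\kappa$.

Starting from $X$, insert $W_1,\dots,W_n$ one at a time, discard $X_u$, and then discard the $W_i$ one at a time. With $x=1-k/n$,
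$$\operatorname{Var}(\bar W\mid X,W_1,\dots,W_k)=\frac{(1-r^2)x}{1-r^2+r^2x},$$
which is $1$-Lipschitz in $x$. Each insertion is therefore the reverse of a screening step with loss at most $\gamma^2/(r^2n)\le1$. Discarding $X_u$ then loses nothing, and discarding each $W_i$ loses $\gamma^2/(r^2n)$.

It follows that $\psi(s)$ is within $(2n+1)\omega\le(4\beta_u^2/r^2+3)\omega$ of the allocation of $(X_{P-u},Y)$. This marginal model is the same for $s$ and $s^u$. Since $E_s\beta_u^2\le4+\|\Omega\|^2\le6$, the left side of (10) is at most $2(24/r^2+3)\omega\le50\omega/r^2$.

**Step 2: small coefficients receive little importance.** Let
$$B(s)=\{j:|\beta_j(s)|\le p^{-1/2}\},$$
and split this set into at most four parts $B$, each of size at most $p/4$. For each part,
$$\Omega_{BB}\succeq(1-r-\theta/4)I\succeq\tfrac7{16}I,$$
so the loss (9) is at most $4/7$. The screened allocation vanishes on $B$, so $\psi(s)$ gives $B$ a total share of at most $\omega$. Therefore
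$$\sum_{j\in B(s)}\psi_j(s)\le4\omega .\tag{11}$$

**Step 3: a drift inequality.** Put $\lambda=144/r^2$, and take $p_0$ large enough that $e^{-\lambda/\sqrt p}\ge1/2$. Let $h(x)=g(|x|)$, where
$$g(0)=0,\qquad g'(y)=1+e^{\lambda(5-y)} .$$
Then $h$ is $\Lambda$-Lipschitz with $\Lambda=1+e^{5\lambda}$. Define
$$A_j(s)=\sum_{u\ne j}\{h(\beta_j(s^u))-h(\beta_j(s))\}.$$
By (8), the increments $\Delta_u=\beta_j(s^u)-\beta_j(s)=-2\Omega_{ju}s_u$ satisfy
$$|\Delta_u|\le p^{-1/2},\qquad\sum_{u\ne j}\Delta_u^2\ge r^2/2,\qquad\sum_{u\ne j}\Delta_u=-2\{\beta_j(s)-\mu\},$$
where $\mu=2+\Omega_{jj}s_j$ and $|\mu|\le4$. In particular, $A_j(s)\le\Lambda\sqrt p$ for every $j$.

Suppose that $j\notin B(s)$, and put $y=|\beta_j(s)|$. No increment reaches the origin, so Taylor's theorem gives
$$\begin{aligned}
A_j(s)&\le-2(y-4)g'(y)-\tfrac{r^2}4\,\lambda e^{\lambda(5-y)}e^{-\lambda/\sqrt p}\\
&\le-2(y-4)g'(y)-18e^{\lambda(5-y)} .
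\end{aligned}$$
If $y\ge5$, the first term is at most $-2$. If $y<5$, it is at most $16e^{\lambda(5-y)}$, and $e^{\lambda(5-y)}>1$. In both cases $A_j(s)\le-2$. Together with (11), this gives
$$\mathcal A:=E_s\sum_j\psi_j(s)A_j(s)\le-2+4\omega(2+\Lambda\sqrt p).\tag{12}$$

**Step 4: comparison.** The pair $(s,s^u)$ is exchangeable, so
$$\mathcal A=\frac12\sum_uE_s\sum_{j\ne u}\{\psi_j(s)-\psi_j(s^u)\}\{h(\beta_j(s^u))-h(\beta_j(s))\}.$$
The second factor has absolute value at most $\Lambda/\sqrt p$. By (10), $\mathcal A\ge-50\Lambda\sqrt p\,\omega/r^2$. Combining this with (12) gives
$$2\le\omega\,(8+4\Lambda\sqrt p+50\Lambda\sqrt p/r^2)\le52\Lambda\sqrt p\,\omega/r^2 .$$
Finally, $p\le4\max\{p_0,6/(\kappa\delta)\}$, and $r$, $\Lambda$, and $p_0$ depend only on $\kappa_0$. ∎

### S1.4 Proof of Theorem 3

Fix $\epsilon\in(0,1/4]$ with $\{(1+2\epsilon)/(1-2\epsilon)\}^6\le\kappa$. Put $r=\epsilon/\pi$, and let $N$ be even. Let $A,B\in\mathbb R^N$ be centered and jointly Gaussian with
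$$\operatorname{Cov}(A)=\operatorname{Cov}(B)=I,\qquad\operatorname{Cov}(A_i,B_j)=\begin{cases}r/(j-i),&i\ne j,\\0,&i=j.\end{cases}$$
Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has operator norm at most $\pi$ (Montgomery and Vaughan, 1974). The joint covariance is therefore within $\epsilon$ of the identity.

Define
$$C_k=\{A_1,\dots,A_k,B_{k+1},\dots,B_N\},\qquad D_k=C_{k-1}\cap C_k .$$
Let $e_k$ and $e_k'$ be the standardized residuals of $B_k$ and $A_k$, respectively, on $D_k$.

The following lemma replaces all of $B$ by $A$ in $N$ exchanges of unit loss, while the explained variance is much larger than $N$. It uses the logarithmic growth of triangular truncations of the Hilbert matrix, a phenomenon familiar from Kwapień and Pełczyński (1970).

**Lemma 2.** *There are $\mu_k\in\operatorname{span}C_k$ for $0\le k\le N$, and $f_k\in\operatorname{span}D_k$ for $1\le k\le N$, such that*
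$$\mu_{k-1}=f_k+e_k,\qquad\mu_k=f_k+e_k' .$$
*All the $\mu_k$ have the same variance $\sigma^2$, and $\sigma^2\ge\frac12Nr^2\log^2(N/2)$.*

*Proof.* Write $e_k'-e_k=a_k-b_k$, where $a_k\in\operatorname{span}(A_1,\dots,A_k)$ and $b_k\in\operatorname{span}(B_k,\dots,B_N)$. Put
$$\mu_k=\sum_{i\le k}a_i+\sum_{i>k}b_i\in\operatorname{span}C_k .$$
Then $f_k:=\mu_k-e_k'=\mu_{k-1}-e_k$ lies in $\operatorname{span}C_k\cap\operatorname{span}C_{k-1}=\operatorname{span}D_k$. Both $\mu_{k-1}$ and $\mu_k$ have variance $\operatorname{Var}(f_k)+1$.

In the coordinates $(A,-B)$, each $C_k$ has covariance $I-G$, where $G$ has nonnegative entries and $\|G\|\le\epsilon$. The residual of one coordinate $x$ on the vector $X_D$ of the others is
$$x+G_{xD}(I-G_{DD})^{-1}X_D .$$
By the Neumann series, its coefficient on a coordinate $y$ is at least $G_{xy}\ge0$. Standardizing can only increase the coefficients, since the residual variance is at most one.

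Thus $e_k'$ and $-e_k$ have nonnegative coefficients on $A$. For $i<k$, the coefficient of $A_i$ in $-e_k$ is at least $r/(k-i)$. For $i\le N/2$, the coefficient of $A_i$ in $\mu_N=\sum_ka_k$ is therefore at least
$$r\sum_{k>i}\frac1{k-i}\ge r\log(N/2).$$
The bound follows because $\operatorname{Cov}(A)=I$. ∎

Choose $N$ so large that $\gamma:=1/(\epsilon\sigma)$ satisfies $\gamma^2\le1/(2N)$.

We will need models containing both $A_k$ and $B_k$. In these, we couple the two variables so that $e_k$, $e_k'$, and $D_k$ are independent. This preserves the laws of $C_{k-1}$ and $C_k$. It changes only $\operatorname{Cov}(A_k,B_k)$, from zero to a number of absolute value at most $\epsilon^2/(1-\epsilon)\le\epsilon$. Hence the covariance of $(D_k,B_k,A_k)$ is within $2\epsilon$ of the identity.

A *chain* is a finite sequence of centered Gaussian models in which, of any two consecutive models, one is a marginal of the other. As a building block we allow the model with no inputs.

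**Lemma 3.** *For every $K\ge0$ there is a chain with two distinguished input labels $U,U'$ and the following properties.*

*(a) The first model has inputs $(U,H)$ and regression function $U+g(H)$, where $U\sim N(0,1)$ is independent of the vector $H$. The last has inputs $(U',H')$ and regression function $U'+g'(H')$, where $U'\sim N(0,1)$ is independent of $H'$. The vectors $H,H'$ contain neither distinguished label. Every label is absent from some model.*

*(b) There are at most $4N^K-2$ steps, each with loss at most $\gamma^{2K}$. Every model has at most $2+(N+1)K$ inputs. If $K\ge1$, every model has explained variance at least $1$.*

*(c) The inputs of each model are distributed as a subvector of $(I+T)G$, where $G=(G_0,\dots,G_K)$ has independent centered Gaussian blocks, $G_0=(U,U')\sim N(0,I_2)$, and $\|\operatorname{Cov}(G_l)-I\|\le2\epsilon$. The only nonzero blocks of $T$ are the $T_{l+1,l}$. They have norm at most $2\epsilon$, and $\|T_{1,0}\|\le\epsilon$.*

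*Proof.* For $K=0$, use $\{U\},\varnothing,\{U'\}$ with regression functions $U,0,U'$.

Suppose that the chain of order $K-1$ is given, with end data $(H,g)$ and $(H',g')$. Reversing it and interchanging its distinguished labels gives a chain of the same kind, which starts with $(H',g')$ and ends with $(H,g)$. Let $(H_k,g_k)$ denote $(H,g)$ for even $k$ and $(H',g')$ for odd $k$.

Write $\mu_0=\sigma v^\top B$ and $\mu_N=\sigma w^\top A$, where $v$ and $w$ are unit vectors. Take new standard normal variables $U,U'$, independent of each other and of everything else. Define inputs with new labels by
$$\hat B_j=B_j+\epsilon v_jU',\qquad\hat A_i=A_i+\epsilon w_iU .$$
For $k=1,\dots,N$, form the $k$th piece of the new chain as follows.

1. Take the old chain if $k$ is odd, and its reversed version if $k$ is even. Identify its outgoing and incoming distinguished variables with $e_k$ and $e_k'$. Multiply all its regression functions by $\gamma$.
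2. Adjoin the independent block of inputs $(U,U',D_k)$ to every model, and add $U+U'+\gamma f_k$ to every regression function.
3. Replace the members of $D_k$ by their hatted versions. Replace $e_k$ and $e_k'$, when present, by $\hat B_k$ and $\hat A_k$.

The third operation is an invertible linear change of the inputs of each model, given by the same formulas throughout the piece. The piece is therefore a chain, and its losses are $\gamma^2$ times the old ones.

By Lemma 2, the $k$th piece runs from $\mathcal N_{k-1}$ to $\mathcal N_k$. Here $\mathcal N_k$ has inputs $(U,U',\hat C_k,H_k)$, the vector $H_k$ is independent of the other inputs, and the regression function is
$$U+U'+\gamma\mu_k+\gamma g_k(H_k).$$
Thus the pieces join.

At the two ends we have
$$U'+\gamma\mu_0=v^\top\hat B/\epsilon,\qquad U+\gamma\mu_N=w^\top\hat A/\epsilon .$$
Hence $U'$ can be discarded from $\mathcal N_0$, and $U$ from $\mathcal N_N$, with no loss. Take these two marginals as the first and last models. They have the form required in (a), because $U$ is independent of $(\hat B,H_0)$ and $U'$ is independent of $(\hat A,H_N)$. Each new label is absent from one of them. Each old label in use is absent somewhere by induction. This proves (a).

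The number of steps is at most $N(4N^{K-1}-2)+2\le4N^K-2$. The second operation adds $N+1$ inputs. Every regression function is $U$ or $U'$ plus an independent term, so its variance is at least $1$. This proves (b).

For (c) in the $k$th piece, take $G_0=(U,U')$ and $G_1=(D_k,B_k,A_k)$, followed by the old blocks numbered $1,\dots,K-1$. The two columns of $T_{1,0}$ have disjoint supports and norms at most $\epsilon$, so $\|T_{1,0}\|\le\epsilon$.

The old block numbered $0$ consists of $e_k$ and $e_k'$. It equals $FG_1$ for a matrix $F$ with $F\operatorname{Cov}(G_1)F^\top=I_2$, so $\|F\|^2\le(1-2\epsilon)^{-1}\le2$. If $K\ge2$, the new $T_{2,1}$ is the old $T_{1,0}$ times $F$, and has norm at most $2\epsilon$. The remaining blocks are inherited. The first and last models are marginals of models already covered. ∎

*Proof of Theorem 3.* Take the chain of order $K\ge1$. By (c), $\|T\|\le2\epsilon$, so every input covariance has its eigenvalues in $[(1-2\epsilon)^3,(1+2\epsilon)^3]$. Its diagonal entries lie in the same interval. By the choice of $\epsilon$, every model belongs to $\mathcal L_\kappa$. By (b), every step loses a fraction at most $(2N)^{-K}$ of the explained variance of the larger model.

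Let $\psi^0,\dots,\psi^n$ be the allocations along the chain. Every label is absent at some time, and its share is then zero. Therefore
$$\sum_{i=1}^nd(\psi^{i-1},\psi^i)=\sum_j\sum_{i=1}^n(\psi_j^{i-1}-\psi_j^i)_+\ge\sum_j\psi_j^0=1 .$$
Since $n\le4N^K$, some step has error at least $N^{-K}/4$. Dividing by $(2N)^{-K}$, with $K=\lfloor(p-2)/(N+1)\rfloor$, gives the bound on $L_p$. ∎

### S1.5 Proof of Theorem 4

Write $Z=\Gamma^{1/2}\zeta$ with $\zeta$ standard normal. Expanding $f_k$ in Hermite polynomials of $\zeta$ gives
$$E(\nabla f_k^\top\Gamma\,\nabla f_k)=k\,E(f_k^2),$$
and shows that $\partial_jf_k$ lies in the chaos of order $k-1$. The second fact, Mehler's formula, and $\int_0^1t^{k-1}dt=1/k$ give (5). The first gives
$$\frac{\operatorname{Var}(f)}{\lambda_{\max}(\Gamma)}\le\sum_jQ_j(f)\le\frac{\operatorname{Var}(f)}{\lambda_{\min}(\Gamma)}.\tag{13}$$
In particular, (4) is well defined for every nonconstant $f\in L^2$.

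Each $\sqrt{Q_j}$ is a seminorm. With $x_j=\sqrt{Q_j(f)}$ and $y_j=\sqrt{Q_j(g)}$, inequality (13) yields
$$\frac{\|x-y\|^2}{\|x\|^2}\le\frac{\sum_jQ_j(f-g)}{\sum_jQ_j(f)}\le\kappa\,\frac{\operatorname{Var}(f-g)}{\operatorname{Var}(f)} .$$
Let $\bar x,\bar y$ be the corresponding unit vectors, and let $\vartheta$ be the angle between them. By the Cauchy–Schwarz inequality,
$$d(\varphi(f),\varphi(g))=\tfrac12\sum_j|\bar x_j^2-\bar y_j^2|\le\tfrac12\|\bar x-\bar y\|\,\|\bar x+\bar y\|=\sin\vartheta\le\frac{\|x-y\|}{\|x\|}.$$
This proves (6).

Next, suppose that $g$ depends only on $Z_C$. Extend an orthonormal basis of $\operatorname{span}Z_C$ to one of $\operatorname{span}Z_P$. The Hermite expansion in this basis shows that the chaos components of $g$ are the same whether they are computed from $Z_C$ or from $Z_P$. Since $\Gamma$ is nonsingular, they agree as polynomials. Hence $Q_j(g)$ is the same in both computations for $j\in C$, and is zero for $j\notin C$.

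We may therefore apply (6) with $f=m_P$ and $g=m_C$. The identity $\operatorname{Var}(m_P-m_C)=V(P)-V(C)$ gives the bound $\sqrt{\kappa\delta}$, and $d\le1$ always holds.

Finally, let $\kappa=1$, and expand $m_P=\sum_\alpha c_\alpha h_\alpha$ in orthonormal Hermite products. Then
$$Q_j(m_P)=\sum_{\alpha\ne0}\frac{\alpha_j}{|\alpha|}c_\alpha^2,\qquad\sum_jQ_j(m_P)=V(P).$$
The function $m_C$ retains exactly the terms with $\alpha$ supported in $C$. Hence (2) holds with $\psi^{\mathrm D}$ in place of PME, and the error is at most $\delta$. The converse in Theorem 1 gives equality. ∎
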